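# THE GAIN FROM POOLING QUANTILE LEVELS IN HIGH DIMENSIONAL CENSORED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

Globally concerned censored quantile regression estimates a sparse coefficient vector over a continuum of quantile levels. Its convergence rate is the same as at a single level, so any gain from pooling the levels must lie in the constant. We determine that constant for independent covariates and an unknown censoring law that may depend on all of them. The local minimax integrated risk is asymptotic to $2\kappa s\log(p/s)/n$. Here $\kappa$ is a top eigenvalue if the levels share a support, and the value of an optimal partition problem if the support may move. One estimator attains both constants and is also exactly minimax at each single level. With a moving support, pooling improves on the single-level risks by a factor of at most $\pi$, and this bound is sharp. With a common support, the factor is unbounded. However, a common support brings no further gain on a window of levels, however they are weighted, exactly when the efficient correlation between its endpoints is at least $1/3$.

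*MSC2020 subject classifications.* Primary 62C20; secondary 62J07, 62N02.

*Key words and phrases.* Censored quantile regression, exact minimax risk, optimal partition, varying covariate effects.

**1. Introduction.** Quantile regression allows a covariate to affect short and long survival times differently. Under random censoring, the coefficient process can be estimated by the recursive methods of Portnoy (2003) and Peng and Huang (2008). Zheng, Peng and He (2018) extended censored quantile regression (CQR) to the setting where the number of covariates $p$ exceeds the sample size $n$ and only $s$ covariates are relevant. They followed the globally concerned approach of Zheng, Peng and He (2015), which analyzes an interval of quantile levels at once. Two benefits are attributed to this approach: it shares information across levels, and it exploits a common sparsity pattern.

Existing risk bounds do not measure either benefit. Zheng, Peng and He (2018) obtained the uniform rate $\sqrt{s\log p/n}$ for their Lasso estimator with $s$ fixed. He et al. (2022) obtained it for a smoothed estimator when $s^3\log p\lesssim n$. For complete data, Belloni and Chernozhukov (2011) established the same rate while letting the support change with the level. Since this is also the rate at one level, a comparison requires exact constants. These are known for mean regression, where the minimax risk under an orthogonal or isotropic Gaussian design is asymptotic to $2\sigma^2s\log(p/s)/n$ [Donoho et al. (1992), Su and Candès (2016), Guo et al. (2024)]. We know of no counterpart for a quantile process, even without censoring.

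In this paper, we ask how much is gained by pooling levels, and how much of the gain is due to a common support. We compute three exact constants. The first, $\kappa_{\rm loc}$, is the average of the single-level minimax risks. The other two, $\kappa_{\rm mov}$ and $\kappa_{\rm com}$, are the minimax average risks under a moving and a common support. We prove that

$$\kappa_{\rm com}\le\kappa_{\rm mov}\le\kappa_{\rm loc}\le\pi\,\kappa_{\rm mov}$$

for all survival and censoring laws in our class, and that $\pi$ cannot be lowered. We also identify the windows on which $\kappa_{\rm com}=\kappa_{\rm mov}$ for every weighting of the levels. In an uncensored location shift model, the widest symmetric window of this kind runs between the quartiles. On wide windows a common support is valuable: with normal errors, the whole process then costs no more than a sparse mean regression.

Our estimator debiases a pilot estimate and then thresholds it. One-step debiasing is familiar from Zhang and Zhang (2014) and, for quantile processes, Bradic and Kolar (2017). Ndaoud (2020) showed that one thresholding step from a rate optimal pilot gives the sharp constant in linear regression. Two further devices are needed here. Censoring makes the information matrix anisotropic even for independent covariates, so we locate the few coordinates responsible and refit them. A moving support may involve many covariates in total, so we threshold whole curves on a coarse grid and treat the fine detail pointwise.

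Section 2 introduces the model and the three constants, and Section 3 describes the estimator. The main results are in Section 4, followed by examples in Section 5. The Appendices contain the proofs.

## 2. Preliminaries.

2.1. *Censored quantile regression.* Let $Y$ and $Y^c$ be the logarithms of the survival and censoring times. They are independent given $Z=(Z_0,\dots,Z_p)^T$, where $Z_0=1$. We observe $n$ independent copies of $(X,\Delta,Z)$, with $X=Y\wedge Y^c$ and $\Delta=1\{Y\le Y^c\}$.

We index the level $\tau$ by $t=-\log(1-\tau)$, write $Q(t|z)$ for the corresponding conditional quantile of $Y$, and denote derivatives by dots. The model is

$$Q(t|z)=z^T\beta(t),\qquad t\in\mathcal T=[t_0,t_1]\subset(0,\infty).\tag{1}$$

Put $\tau_0=1-e^{-t_0}$, $q(t,z)=\Pr\{X\ge Q(t|z)\mid Z=z\}$ and $h=1/\dot Q$. Then $h$ is the hazard of $Y$ at $Q(t|z)$. At the same point, $f=-\dot qh$ is the density of $X$, and $g=qh$ is its subdensity on $\{\Delta=1\}$. For a path $b$, the process of Peng and Huang (2008) is

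$$M_b(t)=\Delta1\{X\le Z^Tb(t)\}-\int_{t_0}^t1\{X\ge Z^Tb(u)\}\,du-\tau_0 .$$

Suppose that no censoring occurs below level $t_0$. Given $Z$, the process $M_\beta$ is then a centered martingale with initial variance $\tau_0(1-\tau_0)$ and variance increments $q(t,Z)\,dt$.

2.2. *Two forms of sparsity and three constants.* Let $S_t=\{j\ge1:\beta_j(t)\ne0\}$ and $S=\bigcup_{t\in\mathcal T}S_t$. We speak of a *common support* if $|S|\le s$, and of a *moving support* if only $\max_t|S_t|\le s$ is required. For a nonzero measure $\mu$ on $\mathcal T$ of mass at most one, the risk is

$$\mathcal R_\mu(\hat\beta,P)=E_P\int\|\hat\beta(t)-\beta(t)\|^2\mu(dt).$$

A point mass gives the locally concerned problem. Lebesgue measure in $\tau$ on a window gives the globally concerned one.

Let $a_k(t)=E[q\,h^{2-k}\dot h^k(t,Z)]$ for $k=0,1,2$. For $\theta$ in the Sobolev space $H^1(\mathcal T)$, define

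$$I(\theta)=\frac{a_0(t_0)}{\tau_0}\theta(t_0)^2+\int_{\mathcal T}\big(a_0\dot\theta^2+2a_1\theta\dot\theta+a_2\theta^2\big)\,dt.\tag{2}$$

The integrand equals $E[q\{\partial_t(h\theta)\}^2]$. Thus $I(\theta)$ is the Fisher information, in the hazard form of Efron and Johnstone (1990), for giving the coefficient curve $\theta$ to a new standardized covariate. We write $I(\cdot,\cdot)$ for the associated inner product and $K(t,u)$ for its reproducing kernel; see Lemma C.2. With $\|\theta\|_\mu^2=\int\theta^2d\mu$, set

$$\kappa_{\rm loc}=\int K(t,t)\,\mu(dt),\qquad \kappa_{\rm com}=\sup\{\|\theta\|_\mu^2:I(\theta)\le1\},$$

$$\kappa_{\rm mov}=\sup\Big\{\sum_{l=1}^k\|\theta_l\|_\mu^2:\ k\ge1,\ I(\theta_l)\le1,\ \theta_l\theta_{l'}\equiv0\text{ for }l\ne l'\Big\}.$$

The first two are the trace and the top eigenvalue of $K$ on $L_2(\mu)$. The third is the value of a spectral partition problem, in which covariates take turns being active.

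## 3. Proposed method.

3.1. *A debiased coefficient process.* Let $\lambda=\{2\log(p/s)/n\}^{1/2}$. Let $\|x\|_{(k)}$ be the Euclidean norm of the $k$ entries of $x$ that are largest in absolute value. The constant $A$ below is the bound in Section 4.1. Given a small $\eta>0$, split the sample into two parts of size $\lceil\eta n\rceil$ and a third part containing the rest. Denote their empirical means by $\mathbb E_1,\mathbb E_2,\mathbb E_3$.

*Step 1 (pilot).* Let $\Theta_n$ consist of the vectors in $n^{-2}\mathbb Z^{p+1}\cap[-A,A]^{p+1}$ with at most $s$ nonzero slopes. Among right-continuous $\Theta_n$-valued step functions on $n$ equal cells of $\mathcal T$, let $\tilde\beta$ minimize $\sup_t\|\mathbb E_1[ZM_b(t)]\|_{(2s+1)}$.

*Step 2 (information).* For each $z$, project $z^T\tilde\beta(\cdot)$ in $L_2(\mathcal T)$ onto the closed convex set
$$\{x:\dot x\ge1/A,\ |x^{(k)}|\le A\text{ a.e.},\ 1\le k\le4\}.$$
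Let $\hat h(\cdot,z)$ be the reciprocal of the derivative of the projection. Next, let $\hat a_k$ be the $L_2$ projection of $\mathbb E_2[1\{X\ge Z^T\tilde\beta(t)\}\hat h^{2-k}(\partial_t\hat h)^k]$ onto $\{x:|x|,|\dot x|,|\ddot x|\le A'\text{ a.e.}\}$. Here $A'=A'(A)$ is large enough for this set to contain the true $a_k$. Substitution in (2) gives a form $\hat I$ with kernel $\hat K$.

*Step 3 (anisotropic coordinates).* Put $\hat f(t)=\eta^{-1}1\{0<X-Z^T\tilde\beta(t)\le\eta\}$ and $\hat g=\Delta\hat f$. Let $\mathcal A$ consist of the eight products of $f$ or $g$ with one of $1,h,\dot h,\ddot h$. For $\alpha\in\mathcal A$, let $\hat\alpha$ be its plug-in version and set
$$\hat\Gamma_\alpha(t)=\mathbb E_2[\hat\alpha(t)(ZZ^T-\mathrm{Id})].$$
Let $D$ contain the index $0$ and every $j$ such that
$$\sum_k\hat\Gamma_\alpha(t)_{jk}^2\,1\{|\hat\Gamma_\alpha(t)_{jk}|>\eta^3/s\}>\eta^2/s$$
for some $\alpha\in\mathcal A$ and some $t$ in a grid with $\lceil1/\eta\rceil$ equal cells.

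For $\alpha\in\{f,g\}$, put $\hat B_\alpha(t)=\mathbb E_2[\hat\alpha(t')Z_DZ_D^T]$, where $t'$ is the grid point nearest to $t$. Set $\hat\beta_D=\tilde\beta_D-x$, where $x$ solves the linear equation

$$\hat B_g(t)x(t)+\int_{t_0}^t\hat B_f(u)x(u)\,du=\mathbb E_3[Z_DM_{\tilde\beta}(t)].\tag{3}$$

*Step 4 (debiasing).* Let $\hat w_t(t_0,z)=\tau_0^{-1}\hat h(t_0,z)\hat K(t,t_0)$. For $u>t_0$, let $\hat w_t(u,z)$ be the left derivative in $u$ of $\hat h(u,z)\hat K(t,u)$. For $j\notin D$, define

$$\check\beta_j(t)=\tilde\beta_j(t)-\mathbb E_3[Z_j\hat\psi_t],\qquad \hat\psi_t=\int_{\mathcal T}\hat w_t(u,Z)\,dM_{\tilde\beta}(u),$$

where $dM_b$ includes the atom $M_b(t_0)$ at $t_0$.

3.2. *Pooled thresholding.* Let $\mathcal G$ be the grid that divides $\mathcal T$ into $m$ equal cells. For a function $x$, let $\Pi x$ minimize $\hat I$ among the functions agreeing with $x$ on $\mathcal G$, and put $|x|_*=\hat I(\Pi x)^{1/2}$. The minimization separates over cells, so on each cell $\Pi x$ depends linearly on the two endpoint values only. For $j\notin D$, let $r_j=\check\beta_j-\Pi\check\beta_j$ and

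$$\hat\beta_j(t)=\Pi\check\beta_j(t)\,1\{|\check\beta_j|_*>(1+5/m)\lambda\}+r_j(t)\,1\{|r_j(t)|>m^{-1/4}\lambda\}.\tag{4}$$

Finally, truncate every coordinate to $[-A,A]$. If some step is undefined, return zero.

The estimator uses $s$, but it does not use $\mu$ or the form of sparsity. Step 1 is the only combinatorial step. Any pilot of the same form that satisfies Proposition A.1 may replace it.

## 4. Theoretical studies.

4.1. *Notation and regularity conditions.* Fix $A\ge2$ and $0<d<t_0/2$, and write $\mathcal T_d=[t_0-d,t_1+d]$. Conditions involving $z$ apply to every $z$ in the support of $Z$.

(C1) (*Covariates*): $Z_1,\dots,Z_p$ are independent, with mean $0$, variance $1$ and $|Z_j|\le A$.

(C2) (*Survival law*): The conditional law of $Y$ is continuous, and (1) holds with $\|\beta(t)\|_\infty\le A$. On $\mathcal T_d$, $\dot Q\ge1/A$ and $|Q^{(k)}|\le A$ for $1\le k\le4$.

(C3) (*Censoring law*): $G(y|z)=\Pr(Y^c\ge y|Z=z)$ equals $1$ at $y=Q(t_0|z)$. On $Q(\mathcal T_d|z)$, $G\ge1/A$ and $|G'|,|G''|\le A$.

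(C4) (*Dimensions*): $s\ge1$, $p\ge n$ and $s^2\log p=o(n)$.

Let $\mathcal P_{\rm com}\subset\mathcal P_{\rm mov}$ be the classes of laws that satisfy (C1)–(C3) with a common and a moving support, respectively.

Condition (C1) plays the role of the isotropic design in the results for mean regression. Condition (C2) asks for two more derivatives than Zheng, Peng and He (2018), because the efficient weights must be estimated. Condition (C3) excludes censoring below the lowest level, as in Portnoy (2003). It imposes no sparsity or smoothness in $z$ on the censoring law. Under (C4),

$$s\lambda\to0\qquad\text{and}\qquad n\lambda^2\asymp\log p\to\infty .$$

The first relation keeps the quantile hyperplanes of the least favorable laws from crossing. We make no claim for larger $s$ or for correlated covariates.

4.2. *Exact minimax risks.* Throughout, $\star$ stands for either com or mov. We begin with an upper bound whose constant adapts to the underlying law.

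THEOREM 4.1. *Under* (C4), *there are deterministic sequences $m_n\to\infty$ and $\eta_n\to0$ for which the estimator of Section* 3 *satisfies, for both values of $\star$,*

$$\limsup_{n\to\infty}\ \sup_\mu\sup_{P\in\mathcal P_\star}\Big\{\frac{\mathcal R_\mu(\hat\beta,P)}{2s\log(p/s)/n}-\kappa_\star(P,\mu)\Big\}\le0 .$$

To show that the constant is optimal, we localize. A sequence of laws $P_n$ is a *center* if it satisfies (C1)–(C3) with $(A/2,2d)$ in place of $(A,d)$, and in addition
$$|Q^{(5)}|\le A\text{ on }\mathcal T_{2d},\qquad G\{Q(t_0+d|z)|z\}=1,\qquad |S|=o(s).$$
Let $\mathcal N_n$ consist of the laws under which $(Z,Y^c)$ has the same distribution as under $P_n$ and $\sup_t\|\beta_P(t)-\beta_{P_n}(t)\|_1\le(s\lambda)^{1/2}$.

THEOREM 4.2. *Under* (C4), *for every center $P_n$, every fixed $\mu$ and both values of $\star$,*

$$\inf_{\bar\beta}\ \sup_{P\in\mathcal P_\star\cap\mathcal N_n}\mathcal R_\mu(\bar\beta,P)=\{\kappa_\star(P_n,\mu)+o(1)\}\,\frac{2s\log(p/s)}{n},$$

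*where the infimum is over all estimators.*

When $\mu$ is a unit mass at $t$, both constants equal $K(t,t)$. Hence $\kappa_{\rm loc}$ is the best constant that can be guaranteed by integrating single-level risk bounds. The same estimator $\hat\beta$ is optimal in all of these problems at once.

The constants have a simple interpretation. The leading risk comes from curves that cannot be detected. A pointwise threshold misses every curve in the band $|\theta(t)|\le\lambda K(t,t)^{1/2}$, whereas pooling misses only the ellipsoid $I(\theta)\le\lambda^2$. With a moving support, several such curves with disjoint supports use up only one unit of sparsity.

4.3. *The gain from pooling.* Without a common support, the gain has a universal limit.

THEOREM 4.3. *For every $P\in\mathcal P_{\rm mov}$ and every $\mu$,*
$$\kappa_{\rm com}\le\kappa_{\rm mov}\le\kappa_{\rm loc}\le\pi\,\kappa_{\rm mov}.$$
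*As the law and the window vary, the supremum of $\kappa_{\rm loc}/\kappa_{\rm mov}$ is $\pi$, and that of $\kappa_{\rm mov}/\kappa_{\rm com}$ is infinite.*

The next result determines when a common support begins to matter.

THEOREM 4.4. *Let $P\in\mathcal P_{\rm mov}$, let $t_L<t_U$ lie in $\mathcal T$, and put*
$$\rho=K(t_L,t_U)\{K(t_L,t_L)K(t_U,t_U)\}^{-1/2}.$$
*Then $\kappa_{\rm com}=\kappa_{\rm mov}$ for every $\mu$ supported in $[t_L,t_U]$ if and only if $\rho\ge1/3$.*

On such a window, the entire first-order gain comes from the dependence of the estimation errors across levels. None of it comes from shared sparsity.

## 5. Examples.

5.1. *Location shift models.* Suppose that $h$ does not depend on $z$, as in an accelerated failure time model. Then (2) gives

$$K(t,u)=\frac{V(t\wedge u)}{h(t)h(u)},\qquad V(t)=e^{t_0}-1+\int_{t_0}^t\frac{du}{E\,q(u,Z)}.$$

Censoring enters only through the marginal at-risk probability. The condition of Theorem 4.4 becomes $V(t_U)\le9V(t_L)$.

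Without censoring, $V=\tau/(1-\tau)$. The window $[\tau,1-\tau]$ then satisfies the condition exactly when $\tau\ge1/4$, whatever the error law.

5.2. *Normal errors.* Take an uncensored location shift model whose error $e$ has distribution function $F$. Let $\mu$ be Lebesgue measure on $\tau\in[\epsilon,1-\epsilon]$, and put $J=F^{-1}([\epsilon,1-\epsilon])$. The kernel $K$ is the covariance of the process $1\{e\le F^{-1}(\tau)\}(F^{-1})'(\tau)$. Integrating this process against a function in $L_2(\mu)$ shows that

$$\kappa_{\rm com}=\sup\Big\{\frac{\operatorname{Var}\varphi(e)}{E\varphi'(e)^2}:\varphi'=0\text{ outside }J\Big\},\qquad \kappa_{\rm loc}=\int_J\frac{F(1-F)}{F'}\,dy .$$

As $\epsilon\downarrow0$, $\kappa_{\rm com}$ increases to the Poincaré constant of $F$. For $N(0,\sigma^2)$ errors this constant is $\sigma^2$ [Chernoff (1981)], the same constant as in sparse mean regression. In contrast, $\kappa_{\rm loc}\sim\sigma^2\log\log(1/\epsilon)$, and $\kappa_{\rm mov}$ diverges at the same rate by Theorem 4.3.

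## APPENDIX A: PROPOSITIONS A.1 AND A.2

Constants $c,C>0$ depend only on $(A,d,\mathcal T)$, and $C_m$ may also depend on $m$. In the analysis of $\hat\beta$, we fix $m$ and a small $\eta$, and let $n\to\infty$ under (C4). The symbols $o$ and $O$ are uniform in $P\in\mathcal P_{\rm mov}$, $\mu$, $t$ and $z$. Put $\delta=\tilde\beta-\beta$. Expectations over a new observation treat estimated quantities as fixed.

PROPOSITION A.1. *With probability $1-O(p^{-3})$, $\sup_t\|\delta(t)\|\le C\eta^{-1/2}\sqrt s\,\lambda$. Consequently, $\sup_{t,z}|z^T\delta(t)|=o(1)$.*

Define $w_t$ and $\psi_t$ as in Step 4, with $(h,K,\beta)$ in place of their estimates. The variables $\psi_t$ are bounded, and the martingale isometry gives

$$E(\psi_t|Z)=0,\qquad E(\psi_t\psi_u)=I\{K(t,\cdot),K(u,\cdot)\}=K(t,u).\tag{5}$$

Put $\xi_j(t)=-\mathbb E_3[Z_j\psi_t]$. Write $E_3$ and $P_3$ for expectation and probability given the first two subsamples.

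PROPOSITION A.2. *On an event $\Omega$ of probability $1-O(p^{-3})$, determined by the first two subsamples, the following statements hold.*

(a) *$\hat I(\theta)=\{1+o(1)\}I(\theta)$ uniformly in $\theta$.*

(b) *$\sup_tE_3\|\hat\beta_D(t)-\beta_D(t)\|^2\le C\eta s\lambda^2$.*

(c) *For $j\notin D$, $\check\beta_j=\beta_j+\xi_j+e_j+e'_j$. Here $e$ is determined by the first two subsamples and satisfies $\sup_t\|e(t)\|_{(s)}\le C\sqrt{\eta s}\,\lambda$. For each $t$, $\|e'(t)\|_\infty=o(\lambda)$ with $P_3$-probability $1-O(p^{-3})$.*

## APPENDIX B: TECHNICAL PROOFS

The lemmas used here are stated and proved in Appendix C.

PROOF OF PROPOSITION A.1. Both $\Theta_n$ and a union of $1/2$-nets of the $(2s+1)$-sparse unit spheres have at most $\exp(Cs\log p)$ elements. For a sparse unit vector $v$, we have $|v^TZ|\le C\sqrt s$ and $E(v^TZ)^2=1$. Apply Bernstein's inequality to $v^TZ$ and to its products with the two indicators in $M_b$. Since $s\lambda\to0$, with probability $1-O(p^{-3})$,

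$$\sup_{b,t}\|(\mathbb E_1-E)[ZM_b(t)]\|_{(2s+1)}\le C\eta^{-1/2}\sqrt s\,\lambda=:\epsilon_n .$$

Within distance $d/A$ of $Q(\mathcal T|z)$, the density and the subdensity of $X$ lie between $c$ and $C$. Therefore, changing $\beta(t)$ by a vector $x$ changes the conditional mean of either indicator by at most $C(|Z^Tx|\wedge1)$.

Because $\|\dot\beta\|^2=E(Z^T\dot\beta)^2\le A^2$, some candidate path is uniformly within $C/n$ of $\beta$. By Lemma C.1, its criterion is at most $\epsilon_n+C/n$. Hence $\sup_t\|E[ZM_{\tilde\beta}(t)]\|_{(2s+1)}\le3\epsilon_n$.

Multiply $E[Z\{M_{\tilde\beta}(t)-M_\beta(t)\}]$ by the $(2s+1)$-sparse vector $v=\delta(t)/\|\delta(t)\|$. By monotonicity, the first indicator contributes at least
$$cE[|v^TZ|\{|Z^T\delta(t)|\wedge(d/A)\}]\ge c(\|\delta(t)\|\wedge1).$$
The last step uses $E(v^TZ)^4\le C$ and the Paley–Zygmund inequality. Thus
$$\|\delta(t)\|\wedge1\le C\epsilon_n+C\int_{t_0}^t(\|\delta(u)\|\wedge1)\,du,$$
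and Gronwall's inequality gives the first claim. The second follows from $|z^T\delta|\le A\sqrt{2s+1}\,\|\delta\|$. □

PROOF OF PROPOSITION A.2. Let $\Omega$ be the event in Lemma C.3. Part (a) follows from that lemma and the equivalence of norms in Lemma C.2.

For a scalar function $x$, put $\mathcal B_zx(t)=g(t,z)x(t)+\int_{t_0}^tf(u,z)x(u)\,du$. The densities are Lipschitz and $Z^T\delta=o(1)$, so

$$\big|E\{M_{\tilde\beta}(t)|Z\}-\mathcal B_Z(Z^T\delta)(t)\big|\le o(1)\Big\{|Z^T\delta(t)|+\int_{\mathcal T}|Z^T\delta(u)|\,du\Big\}.\tag{6}$$

(b) Let $x$ solve (3). Then $y=x-\delta_D=\beta_D-\hat\beta_D$ solves the same equation with right side
$$\zeta(t)=\mathbb E_3[Z_DM_{\tilde\beta}(t)]-\hat B_g(t)\delta_D(t)-\int_{t_0}^t\hat B_f\delta_D\,du .$$
By (6) and Lemma C.1, $E_3\zeta(t)$ consists of a remainder of norm $o(\sqrt s\lambda)$ and of terms of the two forms
$$\{E[\alpha Z_DZ_D^T]-\hat B_\alpha\}\delta_D,\qquad (\Gamma_\alpha)_{DD^c}\delta_{D^c},$$
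with $\alpha=g$ at $t$ and $\alpha=f$ under the integral. At each level, $\delta_{D^c}$ has at most $2s$ nonzero entries. Lemma C.3 and the symmetry of $\Gamma_\alpha$ therefore bound these terms by $C\eta\sup_u\|\delta(u)\|\le C\sqrt{\eta s}\,\lambda$.

The total variance of $\zeta(t)$ is at most $C|D|/n=o(s\lambda^2)$. For small $\eta$, the eigenvalues of $\hat B_g$ are at least $c$. Gronwall's inequality applied to $\{E_3\|y(t)\|^2\}^{1/2}$ now proves (b).

(c) Let $W_t(\cdot,z)$ be the signed measure on $\mathcal T$ with $W_t([u,t_1],z)=w_t(u,z)$, and define $\hat W_t$ in the same way. Then $\psi_t=\int M_\beta\,dW_t$ and $\hat\psi_t=\int M_{\tilde\beta}\,d\hat W_t$.

Let $\nu_t$ be Lebesgue measure plus unit masses at $t_0,t,t_1$. By Lemma C.2, $dW_t/d\nu_t$ is a linear combination of $h,\dot h,\ddot h$ whose coefficients are bounded and free of $z$. By Lemmas C.2 and C.3, $d\hat W_t/d\nu_t$ differs from it by $o(1)$.

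Fubini's theorem gives $\int\mathcal B_zx\,dW_t=\int x\,d\Xi_t$, where $\Xi_t(du,z)=g\,W_t(du,z)+fw_t\,du$. For $x\in H^1$,
$$\mathcal B_zx(u)=(qhx)(t_0)+\int_{t_0}^uq\,\partial_v(hx)\,dv .$$
It follows that $E\int x\,d\Xi_t=I\{K(t,\cdot),x\}=x(t)$. Hence $E\,\Xi_t(\cdot,Z)$ is the unit mass at $t$.

Moreover, $d\Xi_t/d\nu_t=\sum_{\alpha\in\mathcal A}c_{\alpha,t}(u)\alpha(u,z)$ with bounded nonrandom coefficients. Writing $ZZ^T=\mathrm{Id}+(ZZ^T-\mathrm{Id})$, and using (6) and Lemma C.1, we obtain

$$\Big\|E[Z\hat\psi_t]-\delta(t)-\sum_{\alpha}\int c_{\alpha,t}(u)\Gamma_\alpha(u)\delta(u)\,\nu_t(du)\Big\|=o(\sqrt s\lambda).$$

Set $e_j(t)=\delta_j(t)-E[Z_j\hat\psi_t]$ for $j\notin D$. Lemma C.3(b) and Proposition A.1 give the stated bound on $e$.

The remaining term is $e'_j(t)=-(\mathbb E_3-E)[Z_j(\hat\psi_t-\psi_t)]$. Its summands are bounded. Their second moments are $o(1)$, because $\sup_uE\{M_{\tilde\beta}(u)-M_\beta(u)\}^2=o(1)$. Bernstein's inequality and a union bound over $j$ finish the proof. □

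PROOF OF THEOREM 4.1. Fix a large $m$, put $\varepsilon=1/m$, and take $\eta$ small depending on $m$. We work on $\Omega$. After truncation, the loss at any level is at most $4A^2(p+1)$. Events of probability $O(p^{-3})$, which may depend on the level, thus contribute $o(s\lambda^2)$. Off these events we bound the error before truncation, which is at least as large.

Proposition A.2(b) handles $D$, so all indices below lie outside $D$. We compare the two terms of (4) with $\Pi\beta_j$ and $\beta_j-\Pi\beta_j$, respectively. We shall use

$$\|\Pi x\|_\infty\le C|x|_*\le C_m\max_{u\in\mathcal G}|x(u)|.\tag{7}$$

*The fine part.* For $\theta\in H^1$, the function $\theta-\Pi\theta$ vanishes on $\mathcal G$ and satisfies $\hat I(\theta-\Pi\theta)\le\hat I(\theta)$. Hence $(\theta-\Pi\theta)(t)^2\le CI(\theta)/m$. By (5), the variance of $\psi_t-(\Pi\psi)(t)$ is the squared dual norm of this functional, and so is at most $C/m$.

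Bernstein's inequality gives $\max_j|(\xi_j-\Pi\xi_j)(t)|\le Cm^{-1/2}\lambda$ with probability $1-O(p^{-3})$. Together with Proposition A.2(c), this yields
$$\|r(t)-(\beta-\Pi\beta)(t)\|_{(s)}\le(Cm^{-1/2}+C_m\sqrt\eta)\sqrt s\,\lambda\le m^{-1/4}\sqrt s\,\lambda .$$
So at most $s$ entries of this noise vector exceed the threshold $m^{-1/4}\lambda$. The signal $(\beta-\Pi\beta)(t)$ has at most $3s$ nonzero entries. The thresholding error therefore has at most $4s$ nonzero entries, and its squared norm is at most $16m^{-1/2}s\lambda^2$.

*The coarse part: typical inactive coordinates.* We may assume that $\max_j|\xi_j(u)|\le C\lambda$ and $\max_j|e'_j(u)|=o(\lambda)$ for all $u\in\mathcal G$.

Let $K_{\mathcal G}$ be the restriction of $K$ to the grid. The minimal value of $I$ among interpolants of a vector $x$ is $x^TK_{\mathcal G}^{-1}x$, so $\|K_{\mathcal G}^{-1}\|_{\rm op}\le C_m$. By Lemma C.1, $\sum_j\{E(Z_j^2-1)\psi_t\psi_u\}^2\le C$. Consequently, the covariance matrix of $(Z_j\psi_u)_{u\in\mathcal G}$ is at most $(1+\varepsilon)K_{\mathcal G}$ for all but $C_m$ indices $j$.

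Let $\mathcal J$ be the union of these exceptional indices, the sets $S_u$ for $u\in\mathcal G$, and the indices of the $s$ largest entries of $|e(u)|$ for $u\in\mathcal G$. Then $|\mathcal J|\le C_ms$, and $\mathcal J$ does not depend on the third subsample.

If $j\notin\mathcal J$, then $\Pi\beta_j=0$ and $|e_j+e'_j|_*\le\varepsilon\lambda$. For such an index to pass the first threshold in (4), the grid values of $\xi_j$ must satisfy $\|K_{\mathcal G}^{-1/2}\xi_j\|>(1+3\varepsilon)\lambda$. This forces $v^TK_{\mathcal G}^{-1/2}\xi_j>(1+2\varepsilon)\lambda$ for some $v$ in a fixed net of $C_m$ unit vectors. By Bernstein's inequality, the probability is at most
$$C_m\exp\Big[-\{1-2\eta-o(1)\}\frac{(1+2\varepsilon)^2}{1+\varepsilon}\log(p/s)\Big]\le C_m(s/p)^{1+\varepsilon}.$$
The expected number of these indices is $o(s)$. By (7), each contributes at most $C_m\lambda^2$ to the loss.

*The coarse part: coordinates in $\mathcal J$.* Let $\gamma_j=\|\Pi\beta_j\|_\mu^2/I(\Pi\beta_j)\le C$, with $0/0=0$. If $j$ passes the threshold, its error in $L_2(\mu)$ is at most $C|\check\beta_j-\beta_j|_*$. Otherwise the error is
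$$\|\Pi\beta_j\|_\mu=\{1+o(1)\}\sqrt{\gamma_j}\,|\beta_j|_*\le(1+6\varepsilon)\sqrt{\gamma_j}\,\lambda+C|\check\beta_j-\beta_j|_* .$$
By (7) and Proposition A.2(c), the expectation of $\sum_{j\in\mathcal J}|\check\beta_j-\beta_j|_*^2$ on the retained event is at most $C_m\{s/n+\eta s\lambda^2\}+o(s\lambda^2)$. Lemma C.4 gives $\sum_j\gamma_j\le s(\kappa_\star+Cm^{-1/2})$.

Since $\kappa_\star\le C$ and $n\lambda^2\to\infty$, Minkowski's inequality combines these bounds into
$$\{\mathcal R_\mu(\hat\beta,P)/(s\lambda^2)\}^{1/2}\le\kappa_\star^{1/2}+Cm^{-1/4}+C_m\sqrt\eta+o(1).$$
Let $n\to\infty$, then $\eta\to0$, then $m\to\infty$. A diagonal choice of $(m_n,\eta_n)$ completes the proof. □

PROOF OF THEOREM 4.2. For $P\in\mathcal P_\star\cap\mathcal N_n$, the functions $Q_P-Q_{P_n}$ tend to zero uniformly on $\mathcal T$. By (C2), so do their first two derivatives. Hence $I_P=\{1+o(1)\}I_{P_n}$, and Theorem 4.1 gives the upper bound.

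For the lower bound, it suffices to consider subsequences along which $a_0,a_1,a_2$ converge uniformly. Take a nearly optimal family in the definition of the limiting $\kappa_\star$, with $k=1$ for a common support. Soft thresholding at a small height separates the supports, and we may then mollify and rescale. So it is enough to prove the lower bound with constant $\sum_{l\le k}\|\theta_l\|_\mu^2$, for fixed smooth functions $\theta_l$ on $\mathbb R$ with disjoint supports, $\|\theta_l\|_\mu>0$ and $I_{P_n}(\theta_l)\le1$. Constants may now depend on these functions. Fix a small $\varepsilon\in(0,d)$.

*A parametric family.* Fix $z$, and let $\Lambda$ be the conditional cumulative hazard of $Y$ under $P_n$. For small $\zeta\in\mathbb R^k$, put $\Psi_\zeta(t)=\Lambda\{Q(t)+\sum_l\zeta_l\theta_l(t)\}$. Near $\mathcal T_d$, this map and its inverse have five uniformly bounded derivatives in $(t,\zeta)$, and $\Psi_0$ is the identity.

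Choose a smooth $\omega$ with values in $[0,1]$ that equals $1$ on $\mathcal T_{\varepsilon/2}$, vanishes outside $\mathcal T_\varepsilon$, and satisfies $|\dot\omega|\le4/\varepsilon$. Extend a function $x$ on $\mathcal T_d$ to $[0,\infty)$ by
$$\mathcal Ex=\omega x+(1-\omega)x^\circ,\qquad x^\circ(t)=\begin{cases}x(t_0)(e^t-1)/(e^{t_0}-1),&t<t_0,\\ x(t_1),&t>t_1.\end{cases}$$
Let $\chi_\zeta=\mathcal E(\mathrm{id}-\Psi_\zeta^{-1})$. Then $\chi_\zeta(0)=0$ and $\|\chi_\zeta\|_{C^4}=O(\|\zeta\|)$. Hence $\Lambda-\chi_\zeta(\Lambda)$ is a cumulative hazard. Its quantile function equals $Q+\sum_l\zeta_l\theta_l$ on $\mathcal T$. For small $\zeta$, it satisfies (C3) and the derivative bounds in (C2), with the censoring law unchanged.

With $X^*=\Lambda(X)$, the log-likelihood ratio of one censored observation relative to $P_n$ is
$$\ell_\zeta=\Delta\log\{1-\dot\chi_\zeta(X^*)\}+\chi_\zeta(X^*).$$
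Its first two derivatives in $\zeta$ are uniformly bounded. The $l$th score at zero is $U_l=k_l(X^*)-\Delta\dot k_l(X^*)$, where $k_l=\mathcal E(h\theta_l)$. By the martingale isometry,
$$EU_l^2=E\int_0^\infty1\{X^*\ge t\}\,\dot k_l(t)^2dt\le I(\theta_l)+C\varepsilon .$$
Indeed, $\dot k_l$ is bounded uniformly in $\varepsilon$, and $\int_0^{t_0}e^{-t}(\dot x^\circ)^2dt=x(t_0)^2(1-\tau_0)/\tau_0$. By Lemma C.1, there is a constant $C_1$ such that $E[Z_j^2U_l^2]\le1+C_1\varepsilon$ for all $l$ and all but $O(1)$ indices $j$. Call the indices with this property regular.

*The prior.* Let $s'=s-|S(P_n)|$. From the regular indices outside $S(P_n)$, form $ks'$ disjoint blocks of size $N=\lfloor p/(2ks)\rfloor$, and assign $s'$ blocks to each $l$. Independently in each block, choose one index uniformly and give it the curve $\varrho\theta_l$, where
$$\varrho^2=(1-2\varepsilon)\lambda^2/(1+C_1\varepsilon).$$
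Thus $\zeta_l$ is $\varrho$ times the sum of the chosen covariates of type $l$, and $\|\zeta\|=O(s\lambda)\to0$. At each level, at most $s'$ of the new curves are nonzero. All of these laws therefore belong to $\mathcal P_\star\cap\mathcal N_n$ for large $n$.

*One block.* Fix a block of type $l$ and condition on the choices in the other blocks. Let $P^j$ be the law of the sample when $j$ is chosen, and $P^\emptyset$ its law when the block is left empty. Their log-likelihood ratio for one observation is $L=\varrho Z_j\{U_l+o(1)\}$, uniformly.

Under $P^j$ we have $Ee^{-L}=1$, so $EL=EL^2/2+O(\varrho^3)$. The density of one observation relative to $P_n$ is $1+o(1)$. Hence $\log(dP^j/dP^\emptyset)$ has mean at most $\{1-2\varepsilon+o(1)\}\log(p/s)$ and variance $O(\log p)$. By Chebyshev's inequality, it exceeds $(1-\varepsilon)\log(p/s)$ with probability $o(1)$.

Given an estimator $\bar\beta$, let $\hat J$ be the set of indices $i$ in the block with $\|\bar\beta_i\|_\mu>\varepsilon\varrho\|\theta_l\|_\mu$. A change of measure to $P^\emptyset$ gives
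$$\frac1N\sum_jP^j\big(j\in\hat J,\ |\hat J|\le1+\varepsilon^{-2}\big)\le o(1)+\frac{(p/s)^{1-\varepsilon}(1+\varepsilon^{-2})}{N}\to0 .$$
If $j\notin\hat J$ or $|\hat J|>1+\varepsilon^{-2}$, the loss in the block is at least $(1-\varepsilon)^2\varrho^2\|\theta_l\|_\mu^2$. Summing over blocks, the Bayes risk is at least $\{1-o(1)\}(1-\varepsilon)^2s'\varrho^2\sum_l\|\theta_l\|_\mu^2$. Since $s'/s\to1$, letting $\varepsilon\to0$ proves the theorem. □

PROOF OF THEOREM 4.3. The first inequality is immediate. The second follows from $\theta(t)^2\le K(t,t)I(\theta)$.

For the third, we use the transformation of Doob (1949). With $\phi_\pm$ from Lemma C.2, put $\sigma(t)=K(t,t)^{1/2}$ and $x(t)=\frac12\log\{\phi_-(t)/\phi_+(t)\}$. Then

$$K(t,u)=\sigma(t)\sigma(u)\,e^{-|x(t)-x(u)|}.\tag{8}$$

The kernel $e^{-|x-x'|}$ reproduces $H^1(\mathbb R)$ with squared norm $\frac12\int(\dot\vartheta^2+\vartheta^2)$. By the restriction theorem for reproducing kernels [Aronszajn (1950)], the set $\{I\le1\}$ consists of the functions $\sigma(t)\vartheta\{x(t)\}$ with $\int_{\mathbb R}(\dot\vartheta^2+\vartheta^2)\le2$.

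For $v\in[0,\pi]$ and $l\in\mathbb Z$, let
$$\vartheta_l(x)=\sqrt{2/\pi}\,\sin(x-v)\,1\{l\pi\le x-v\le(l+1)\pi\}.$$
These functions have unit norm and pairwise zero products, and only finitely many are nonzero on $x(\mathcal T)$. Therefore
$$\kappa_{\rm mov}\ge\frac2\pi\int\sigma(t)^2\sin^2\{x(t)-v\}\,\mu(dt).$$
Averaging over $v$ gives $\kappa_{\rm mov}\ge\kappa_{\rm loc}/\pi$.

For sharpness, let $Y$ be standard logistic, independent of $Z$ and uncensored. Let $\mu$ be Lebesgue measure on $\tau\in[\epsilon,1-\epsilon]$. Then $\sigma^2=1/\{\tau(1-\tau)\}$ and, up to a shift, $x=\frac12\log\{\tau/(1-\tau)\}$. So $\sigma^2d\tau=2\,dx$. If $J$ is the image of the window under $x$, then $\kappa_{\rm loc}=2|J|$ and $\|\theta\|_\mu^2=2\int_J\vartheta^2$. In particular, $\kappa_{\rm com}\le4$.

Now take any family admissible for $\kappa_{\rm mov}$, and consider the components of the sets $J\cap\{\vartheta_l\ne0\}$. They are disjoint. At most two contain an endpoint of $J$, and each of those contributes at most $4$. On any other component, of length $b$ say, Wirtinger's inequality gives $(1+\pi^2/b^2)\int\vartheta_l^2\le2$. Its contribution is thus at most $4b^2/(b^2+\pi^2)\le2b/\pi$. Hence
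$$\kappa_{\rm mov}\le\kappa_{\rm loc}/\pi+8 .$$
Since $\kappa_{\rm loc}\to\infty$ as $\epsilon\to0$, both remaining claims follow. □

PROOF OF THEOREM 4.4. Shift $x$ in (8) so that $x(t_L)=-x(t_U)$, and put $y=e^{2x}/(1+e^{2x})$. The window becomes $J=[y_0,1-y_0]$, where $\rho=y_0/(1-y_0)$. The kernel becomes a rescaled Brownian bridge covariance. Thus $\{I\le1\}$ consists of the functions
$$\sigma\,\varphi(y)/\sqrt{y(1-y)},\qquad\varphi(0)=\varphi(1)=0,\quad\int_0^1\dot\varphi^2\le1 .$$
Call such a $\varphi$ admissible. If it vanishes at $b'$ and $b$, then for $b'\le y\le b$,

$$\varphi(y)^2\le\frac{(y-b')(b-y)}{b-b'}\le\frac{b-b'}4.\tag{9}$$

*Necessity.* The constants are homogeneous in $\mu$, so its total mass is immaterial. Let $\mu$ put mass $\sigma^{-2}$ at each of $t_L$ and $t_U$. Then $\kappa_{\rm com}=1+\rho$. Consider the tents on $[0,1/2]$ and $[1/2,1]$ that peak at $y_0$ and $1-y_0$ and have $\int\dot\varphi^2=1$. Each contributes $(1-2y_0)/(1-y_0)=1-\rho$. Hence $\kappa_{\rm mov}\ge2(1-\rho)$, which exceeds $1+\rho$ when $\rho<1/3$.

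*Sufficiency.* If $\rho\ge1/3$, then $J\subset[1/4,3/4]$. Let $\varphi_1,\dots,\varphi_k$ be admissible with pairwise zero products on $J$. We may take them nonnegative. It suffices to find one admissible $\varphi$ that dominates all of them on $J$.

If every $\varphi_l^2\le1/8$ on $J$, take $\varphi=8^{-1/2}\min\{4y,1,4(1-y)\}$.

Otherwise, say $\varphi_1(y^*)^2>1/8$ for some $y^*\in J$. By (9), the component $(b',b)$ of $\{\varphi_1>0\}$ that contains $y^*$ is longer than $1/2$. If it contains $J$, take $\varphi=\varphi_1$. If not, by symmetry we may assume $b\in J$. Then $1/2<b\le3/4$ and $b'<1/4$. The functions $\varphi_l$ with $l\ge2$ vanish on $[y_0,b]$, so every member of the family vanishes at $b$. Put $v^2=(4b-1)/(64b^3)$ with $v>0$, and define

$$\varphi(y)=\begin{cases}\{1-1/(8b^2)\}\varphi_1(y)+vy/b,&0\le y\le b,\\ v\min\{1,4(1-y)\},&b\le y\le1.\end{cases}$$

Since $\int_0^b\dot\varphi_1=0$,
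$$\int_0^1\dot\varphi^2\le\Big(1-\frac1{8b^2}\Big)^2+v^2\Big(\frac1b+4\Big)=1 .$$
On $[1/4,b]$, (9) gives $\varphi_1(y)^2\le y^2(4b-1)/b$. Hence $vy/b\ge\varphi_1(y)/(8b^2)$, and $\varphi\ge\varphi_1$ there. On $[b,3/4]$, (9) gives $\varphi_l^2\le(1-b)/4$ for every $l$. This is at most $v^2$, because
$$64b^3\{v^2-(1-b)/4\}=(2b-1)^3(2b+1)\ge0 .$$
So $\varphi$ dominates the family on $J$. □

## APPENDIX C: LEMMAS

LEMMA C.1. *Under* (C1), *let $U$ be square integrable and $\bar U=E(U|Z)$. With $\|\cdot\|_F$ the Frobenius norm,*
$$\|E[UZ]\|\le\|\bar U\|_{L_2},\qquad\|E[U(ZZ^T-\mathrm{Id})]\|_F\le C\|\bar U\|_{L_2},\qquad\|E[UZZ^T]\|_{\rm op}\le\|\bar U\|_\infty .$$

PROOF. The systems $\{Z_j\}$ and $\{Z_jZ_k:j<k\}$ are each orthonormal. The variables $Z_j^2-1$ are orthogonal and bounded. Bessel's inequality gives the first two bounds. The third follows from $E(v^TZ)^2=\|v\|^2$. □

LEMMA C.2. *We have $c\|\theta\|_{H^1}^2\le I(\theta)\le C\|\theta\|_{H^1}^2$. Moreover, $K(t,u)=\phi_-(t\wedge u)\phi_+(t\vee u)$, where $\phi_\pm$ are positive and bounded in $C^2$, and $\phi_-/\phi_+$ is strictly increasing. A change of size $o(1)$ in the $a_k$ in $C^1$ changes $\phi_\pm$ by $o(1)$ in $C^2$.*

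PROOF. Since $c\le q\le1$, $I(\theta)$ is comparable to $E\|h(\cdot,Z)\theta\|_{H^1}^2$. Multiplication by $h$ and by $1/h$ is bounded on $H^1$, which proves the first claim. In particular, $|K|\le C$.

Let $\phi_-$ and $\phi$ solve $\partial_t(a_0\dot x)=(a_2-\dot a_1)x$ with
$$\phi_-(t_0)=1,\quad(a_0\dot\phi_-+a_1\phi_-)(t_0)=a_0(t_0)/\tau_0,\qquad\phi(t_1)=1,\quad(a_0\dot\phi+a_1\phi)(t_1)=0 .$$
If $\phi_-(t^*)=0$, integration by parts gives $I(\phi_-1_{[t_0,t^*]})=0$, which is impossible. So $\phi_->0$, and likewise $\phi>0$.

The Wronskian $\mathsf w=a_0(\dot\phi_-\phi-\phi_-\dot\phi)$ is constant. For $k_t(u)=\phi_-(t\wedge u)\phi(t\vee u)$, integration by parts gives $I(k_t,\theta)=\mathsf w\,\theta(t)$. Taking $\theta=k_t$ shows that $\mathsf w>0$. The representation and the monotonicity follow with $\phi_+=\phi/\mathsf w$. Also $1/\mathsf w=K(t_0,t_1)\le C$. Since $a_0\ge c$, the remaining claims follow from Gronwall's inequality for the two initial value problems. □

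LEMMA C.3. *Let $\Gamma_\alpha(t)=E[\alpha(t,Z)(ZZ^T-\mathrm{Id})]$. There is a constant $C_0\ge3$ such that, with probability $1-O(p^{-3})$, the conclusion of Proposition* A.1 *holds together with the following.*

(a) *$\sup_z\|\hat h-h\|_{C^2}=o(1)$ and $\max_k\|\hat a_k-a_k\|_{C^1}=o(1)$.*

(b) *$|D|\le C_0s/\eta^3$. Also, $\|\Gamma_\alpha(t)_{JJ'}\|_{\rm op}\le C\eta$ for all $\alpha$ and $t$, all $J\subset D^c$ with $|J|\le2s$, and all $J'$ with $|J'|\le C_0s/\eta^3$.*

(c) *$\sup_t\|\hat B_\alpha(t)-E[\alpha(t,Z)Z_DZ_D^T]\|_{\rm op}\le C\eta$ for $\alpha\in\{f,g\}$.*

PROOF. Condition on a first subsample for which the conclusion of Proposition A.1 holds.

(a) Projection onto a closed convex set containing the truth does not increase the $L_2$ error. Functions with bounded $k$th derivatives that tend to zero in $L_2$ also tend to zero in $C^{k-1}$. With $k=4$, these facts give the claim for $\hat h$. The empirical curve defining $\hat a_k$ has mean $a_k+o(1)$. Its $L_2$ distance from its mean is $O(\lambda)$ with probability $1-O(p^{-3})$, by the bounded differences inequality. The same two facts now give the claim for $\hat a_k$.

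(b) The densities are Lipschitz, so part (a) gives $|E(\hat\alpha|Z)-\alpha|\le C\eta$. Each $\alpha$ is also Lipschitz in $t$. Let $\bar\Gamma$ be the mean of $\hat\Gamma=\hat\Gamma_\alpha(t')$, where $t'$ is the grid point nearest to $t$. By Lemma C.1,
$$\|\bar\Gamma\|_F\le C,\qquad\|\bar\Gamma-\Gamma_\alpha(t)\|_{\rm op}\le C\eta .$$
By Hoeffding's inequality, all entries of the matrices $\hat\Gamma-\bar\Gamma$ are $O(\lambda)=o(1/s)$ with probability $1-O(p^{-3})$.

An entry of $\hat\Gamma$ exceeding $\eta^3/s$ in absolute value is therefore at most twice as large as the corresponding entry of $\bar\Gamma$. The squares of these entries sum to at most $C$. Each of the at most $C/\eta$ matrices thus adds at most $Cs/\eta^2$ indices to $D$. For $J$ and $J'$ as stated, the definition of $D$ gives
$$\|\hat\Gamma_{JJ'}\|_F^2\le|J|\eta^2/s+|J||J'|\eta^6/s^2\le C\eta^2 .$$
Since $\|(\hat\Gamma-\bar\Gamma)_{JJ'}\|_F=o(1)$, part (b) follows.

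(c) By the same argument, the bias has operator norm at most $C\eta$. The sampling error has operator norm at most $|D|\,O(\lambda)=o(1)$. □

LEMMA C.4. *On $\Omega$, let $\theta_j=\Pi\beta_j/I(\Pi\beta_j)^{1/2}$ for $j\ge1$, with $0/0=0$. If $P\in\mathcal P_\star$, then $\sum_j\|\theta_j\|_\mu^2\le s(\kappa_\star+Cm^{-1/2})$.*

PROOF. For a common support, at most $s$ terms are nonzero, and each is at most $\kappa_{\rm com}$.

Consider a moving support. If $\beta_j$ vanishes at an endpoint of a cell of $\mathcal G$, then $|\theta_j|\le\epsilon:=Cm^{-1/2}$ on that cell. The function $\bar\theta_j=\operatorname{sign}(\theta_j)(|\theta_j|-\epsilon)_+$ vanishes on all such cells. Minkowski's inequality, applied to the integrand $E[q(h\dot\theta+\dot h\theta)^2]$, gives $I(\bar\theta_j)\le1+C\epsilon$. At any level, at most $2s$ of the uniformly bounded functions $\theta_j$ are nonzero. Hence
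$$\sum_j\|\theta_j\|_\mu^2\le\sum_j\|\bar\theta_j\|_\mu^2+Cs\epsilon .$$

For each $j$, take the closed intervals spanned by the maximal runs of grid points at which $\beta_j\ne0$. Then $\bar\theta_j$ is the sum of its restrictions to these intervals. Each restriction lies in $H^1$ and has $I\le1+C\epsilon$.

Over all $j$, no point lies in more than $s$ of the intervals. Coloring them greedily in the order of their left endpoints divides them into $s$ classes of pairwise disjoint intervals. By the definition of $\kappa_{\rm mov}$, each class contributes at most $(1+C\epsilon)\kappa_{\rm mov}$. Since $\kappa_{\rm mov}\le C$, the lemma follows. □

## REFERENCES

ARONSZAJN, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* **68** 337–404.

BELLONI, A. and CHERNOZHUKOV, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* **39** 82–130.

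BRADIC, J. and KOLAR, M. (2017). Uniform inference for high-dimensional quantile regression: Linear functionals and regression rank scores. arXiv:1702.06209.

CHERNOFF, H. (1981). A note on an inequality involving the normal distribution. *Ann. Probab.* **9** 533–535.

DONOHO, D. L., JOHNSTONE, I. M., HOCH, J. C. and STERN, A. S. (1992). Maximum entropy and the nearly black object. *J. R. Stat. Soc. Ser. B* **54** 41–81.

DOOB, J. L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Statist.* **20** 393–403.

EFRON, B. and JOHNSTONE, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18** 38–62.

GUO, Y., GHOSH, S., WENG, H. and MALEKI, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

HE, X., PAN, X., TAN, K. M. and ZHOU, W.-X. (2022). Scalable estimation and inference for censored quantile regression process. *Ann. Statist.* **50** 2899–2924.

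NDAOUD, M. (2020). Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach. arXiv:2008.12236.

PENG, L. and HUANG, Y. (2008). Survival analysis with quantile regression models. *J. Amer. Statist. Assoc.* **103** 637–649.

PORTNOY, S. (2003). Censored regression quantiles. *J. Amer. Statist. Assoc.* **98** 1001–1012.

SU, W. and CANDÈS, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* **44** 1038–1068.

ZHANG, C.-H. and ZHANG, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. Ser. B* **76** 217–242.

ZHENG, Q., PENG, L. and HE, X. (2015). Globally adaptive quantile regression with ultra-high dimensional data. *Ann. Statist.* **43** 2225–2258.

ZHENG, Q., PENG, L. and HE, X. (2018). High dimensional censored quantile regression. *Ann. Statist.* **46** 308–343.
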